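# EXACT MINIMAX RATES IN SPARSE PARTLY LINEAR REGRESSION WITH DISCRETE MARKERS AND MARKER-INDEPENDENT CENSORING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ma and Du (2012) obtained the rate $\sqrt{\log(p)/n}$ for the linear part of a censored partly linear model, under conditions that leave the role of the nonparametric component implicit. We determine how far this rate extends when censoring may depend arbitrarily on the $q$ nonparametric covariates. The $p$ linear covariates are iid markers with $K$ levels, independent of the other covariates and of censoring, and a bounded number of them are active. The nonparametric component is Hölder of order $a\le1$, with a uniform design. Variable selection is unaffected by this component. The minimax rate of estimation, however, is $\sqrt{\log(p)/n}+n^{-2ra/(2ra+q)}$, where $r=1$ for an unspecified error distribution and $r=2K-1$ for standard normal errors. For polynomially growing $p$, the usual rate therefore survives exactly when $a\ge q/2$ in the first case and $a\ge q/(4K-2)$ in the second. The upper and lower bounds match up to constants.

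*Key words and phrases:* Accelerated failure time model, minimax lower bound, right censored data, semiparametric regression, variable selection.

## 1. Introduction

Let $T$ be a transformed failure time and $C$ a censoring time. Only $Y=\min(T,C)$ and $\delta=I(T\le C)$ are recorded, together with covariates $X\in\mathbb R^p$ and $Z\in[0,1]^q$. We have $n$ iid observations from the model
$$T=X^T\boldsymbol\beta+\eta(Z)+\epsilon, \tag{1.1}$$
where $\boldsymbol\beta$ is sparse and the unknown function $\eta$ includes the intercept. In prognosis studies, $X$ holds genomic markers and $Z$ holds clinical risk factors.

Ma and Du (2012) fitted (1.1) by an iterated Lasso with Kaplan-Meier weights. They obtained selection consistency and the estimation rate $\lambda_n=\sqrt{\log(p)/n}$. Their conditions involve $\eta$ and the censoring through the weighted scores and the weighted design, and they note that censoring prevented them from isolating conditions on $\eta$. Their simulations suggest that $\eta$ matters little for selection when $X$ and $Z$ are independent. Without censoring, this independence also makes the smoothness of $\eta$ irrelevant for estimation, because $\eta(Z)$ can be absorbed into the error.

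We ask whether this remains true when dropout depends on the clinical factors. The setting is otherwise very favorable: $X$ is independent of $(Z,C)$, and the distribution of the covariates is known.

For uncensored high-dimensional partly linear models, see Xie and Huang (2009) and the minimax theory of Yu, Levine, and Cheng (2019). For censored data, Chen, Shen, and Ying (2005) compared ranks within fine strata of $Z$. Okuno et al. (2026) proved root-$n$ normality for a single exposure under general covariate-dependent censoring. They require regression estimates with error $o_P(n^{-1/4})$, which over a Hölder ball means $a>q/2$. Lower bounds slower than root-$n$ are known for missing data and covariance functionals (Robins et al. (2009)). Those constructions do not apply here: deleting subjects according to $Z$ leaves $X$ independent of $Z$, and so does no harm. A lower bound must use the way censoring unfolds over time. Honoré and Lleras-Muney (2006) studied a related difficulty, partial identification with discrete covariates and dependent competing risks. In our model $\boldsymbol\beta$ is identified, and the question is the rate.

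We take iid markers with $K$ levels, a bounded number of active markers, and Hölder smoothness $a\le1$. The findings are as follows.

(i) Coefficients of order $\lambda_n$ can be selected whatever the smoothness of $\eta$. This part is elementary.

(ii) For an unspecified error distribution, the minimax estimation rate is $\lambda_n+n^{-2a/(2a+q)}$. The second term persists with bounded errors and with inverse probability weights arbitrarily close to one.

(iii) For standard normal errors, the minimax rate is $\lambda_n+n^{-2ra/(2ra+q)}$ with $r=2K-1$. The smoothness threshold is thus $q/6$ for binary markers and $q/10$ for three-level genotypes.

To our knowledge, (ii) and (iii) are new. The exponent in (iii) has a simple origin. At each time, the data reveal a risk set and a failure intensity for each marker level. These $2K$ quantities share one unknown censoring factor. An unresolved fluctuation of size $\theta$ in $\eta$ affects them through its censoring-weighted moments, and it takes the moments of orders $0,\dots,2K-1$ to imitate a change in $\boldsymbol\beta$. The largest change that can be hidden is therefore of order $\theta^{2K-1}$.

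Several tools are borrowed. We use marginal screening (Fan and Lv (2008)), the comparison of Gehan (1965), and averages over close pairs (Robins et al. (2008)). Our estimating function for normal errors is a two-subject relative of the higher-order orthogonal scores of Mackey, Syrgkanis, and Zadik (2018) and Bonhomme, Jochmans, and Weidner (2024). The lower bounds match moments and split the design into small connected components, as Shen et al. (2020) and Aronow and Lopatto (2026) do for variance estimation.

Section 2 presents the estimators and the main results. Section 3 evaluates the rates in some examples, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Estimation and Variable Selection

Each marker takes the values $0=x_1<\dots<x_K\le1$, $K\ge2$, with known positive probabilities $\omega_1,\dots,\omega_K$. At most $s$ coefficients are nonzero, and $L$ bounds both the coefficients and $\eta$. Set
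$$\tau=(s+2)L+2,\qquad r=2K-1,\qquad \nu_k=\min\Big\{\frac12,\frac{2ka}{2ka+q}\Big\}.$$
Each step below uses its own quarter of the sample. Since constant factors do not affect the rates, $n$ denotes the size of the subsample in use.

### 2.1. Screening

Let $\bar Y$ be $Y$ truncated to $[-\tau,\tau]$, and let $\hat m_j=n^{-1}\sum_i(X_{ij}-EX_{ij})\bar Y_i$. Let $\hat I$ index the $s$ largest values of $|\hat m_j|$. Coefficients outside $\hat I$ are estimated by zero. The others are estimated one at a time, using two devices.

The first is the *crossing estimate* for a criterion $U(b)$, an interval and a mesh $\rho$. Move from the left end of the interval in steps of $\rho$, skipping $b=0$. Return the first point at which $U(b)\le0$, or the right end if there is none.

The second is an average over close pairs. When $1/h$ is an integer, cut $[0,1]^q$ into cells of side $h$ and put
$$\mathbb U_h[\psi]=\frac{h^{-q}}{n(n-1)}\sum_{i\ne l}\psi_{il}\,I(Z_i\text{ and }Z_l\text{ share a cell}).$$

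### 2.2. Estimation with an unspecified error distribution

For $j\in\hat I$, use the stratified Gehan kernel
$$\psi_{il}(b)=I(X_{ij}=0,X_{lj}=x_2)\{\delta_iI(Y_i<Y_l-bx_2)-\delta_lI(Y_l-bx_2<Y_i)\}. \tag{2.1}$$
Take $1/h=\lceil n^{2/(2a+q)}\rceil$. Let $\hat\beta_j$ be the crossing estimate for $\mathbb U_h[\psi(b)]$ on $[-L,L]$, with mesh $n^{-\nu_1}$.

### 2.3. Estimation with normal errors

Replace $a$ by $\min\{a,q/(2r)\}$, which leaves $\nu_r$ unchanged. For $j\in\hat I$, retain the subjects whose other markers in $\hat I$ are zero, and write $X_i$ for $X_{ij}$.

Let $S$ and $\phi$ be the standard normal survival function and density, and let $M=S/\phi$. Index vectors in $\mathbb R^{2K}$ by $0,\dots,r$, with unit vectors $\mathbf e_0,\dots,\mathbf e_r$. Define
$$\mathbf u(t,b)=\big(S(t-bx_1),\phi(t-bx_1),\dots,S(t-bx_K),\phi(t-bx_K)\big)^T.$$
Its observable counterpart is the vector measure $\mathbf N_i(dt)$ whose $k$th pair of entries is
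$$\omega_k^{-1}I(X_i=x_k)\big(I(Y_i>t)\,dt,\ \delta_iI(Y_i\in dt)\big).$$

Let $W(t,b)$ have columns $(-\partial_t)^k\mathbf u(t,b)/k!$, $k=0,\dots,r$. Lemma 1 shows that it is invertible for $b\ne0$. Hence
$$\mathbf v(y;t,b):=W(t,b)^{-1}\mathbf u(t-y,b)=(1,y,\dots,y^r)^T+O(y^{r+1}). \tag{2.2}$$
Lemma 2 constructs a matrix $H=H(t,t',b)$ such that
$$|\mathbf v(y;t,b)^TH\,\mathbf v(y';t',b)|\lesssim(|y-y'|+y^2)^r,\qquad H\mathbf e_0=\mathbf e_r,\qquad \mathbf e_0^TH=-\mathbf e_r^T. \tag{2.3}$$

With $c_1$ a sufficiently small constant, the estimator is computed in three steps.

(S1) Use cells of side $h_0=1/\lceil n^{1/(2ra+q)}\rceil$. For each cell $Q$ and $k=1,2$, let $\hat\mu_{Q,k}$ be the smallest $\mu\in[-3L,3L]$ with
$$\sum_{i:\,Z_i\in Q,\,X_i=x_k}\Big\{\delta_iI(1\le Y_i\le2)-\int_1^2\frac{I(Y_i>t)}{M(t-\mu)}dt\Big\}\ge0,$$
or $3L$ if there is none. Set $\hat\eta=\hat\mu_{Q,1}$ on $Q$. Set $\check\beta=(\hat\mu_{Q,2}-\hat\mu_{Q,1})/x_2$ for the first cell $Q$.

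(S2) Let $\boldsymbol\ell(t,b)^T=b^r\{\mathbf e_0^T/S(t)-\mathbf e_0^TW(t,b)^{-1}\}$. Let $\tilde\beta$ be the crossing estimate on $[\check\beta-c_1,\check\beta+c_1]$, with mesh $n^{-1/2}$, for
$$U_1(b)=\frac1n\sum_i\int_1^2\boldsymbol\ell(t-\hat\eta(Z_i),b)^T\mathbf N_i(dt).$$

(S3) If $\tilde\beta=0$, return zero. Otherwise put $B=|\tilde\beta|^r$ and $1/h=\lceil(nB^2)^{2/(2ra+q)}\rceil$. For subjects $i,l$ in a cell $Q$ of side $h$, let $\hat\eta_Q$ be the value of $\hat\eta$ at its center, and set
$$\psi_{il}(b)=b^r\int_{t\in[1,2]}\int_{t'\in[-1,0]}\{W(t-\hat\eta_Q,b)^{-1}\mathbf N_i(dt)\}^TH\,\{W(t'-\hat\eta_Q,b)^{-1}\mathbf N_l(dt')\},$$
where $H=H(t-\hat\eta_Q,t'-\hat\eta_Q,b)$. Return the crossing estimate $\hat\beta_j$ for $\mathbb U_h[\psi(b)]$ on $[\tilde\beta-c_1B,\tilde\beta+c_1B]$, with mesh $n^{-\nu_r}$.

The censoring distribution is never estimated. The two subjects in (S3) are examined at different times because, at equal times, their first-order contributions would cancel.

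### 2.4. Asymptotic properties

Write $G(t|z)=P(C>t\mid Z=z)$. Our conditions are the following.

(A1) At most $s\ge1$ entries of $\boldsymbol\beta$ are nonzero, with $s$ fixed, and $\max_j|\beta_j|\le L$. Also $p\to\infty$ and $\log(p)/n\to0$.

(A2) $X$, $\epsilon$ and $(Z,C)$ are mutually independent. The markers are iid with the fixed distribution above, and $Z$ is uniform on $[0,1]^q$.

(A3) $|\eta|\le L$ and $|\eta(z)-\eta(z')|\le L\|z-z'\|_\infty^a$, for a fixed $a\in(0,1]$.

(A4) $G(\tau|z)\ge1-\pi$ for all $z$, for a fixed $\pi\in(0,1)$.

Condition (A2) implies that $T$ and $C$ are independent given the covariates. Condition (A4) ensures adequate follow-up, and $\pi$ may be arbitrarily small. The function $G$ need only be measurable in $z$.

Let $\mathcal P_U$ contain the distributions satisfying (A1)–(A4) whose errors have a continuous distribution with mean zero and variance at most one. Let $\mathcal P_N$ be the subclass with $\epsilon\sim N(0,1)$. We call $\rho_n$ the *minimax rate* over $\mathcal P$ if some estimator has $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|=O_P(\rho_n)$ uniformly over $\mathcal P$, and if, for some $c>0$,
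$$\liminf_n\ \inf_{\hat{\boldsymbol\beta}}\ \sup_{P\in\mathcal P}P(\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|\ge c\rho_n)>0.$$
Here $\|\cdot\|$ is the Euclidean norm. We begin with an elementary benchmark.

**Proposition 1.** *In the definition of $\mathcal P_U$, weaken* (A3) *to $|\eta|\le L$.*

(a) *If every nonzero $|\beta_j|$ exceeds a sufficiently large multiple of $\lambda_n$, then with probability tending to one, $\mathrm{sign}(\hat m_j)I(|\hat m_j|>2\tau\lambda_n)=\mathrm{sign}(\beta_j)$ for all $j$.*

(b) *If $C$ is independent of $Z$, the estimator of Section 2.2, with $h=1$ and mesh $n^{-1/2}$, has error $O_P(\lambda_n)$.*

#### 2.4.1. Unspecified errors

**Theorem 1.** *The minimax rate over $\mathcal P_U$ is*
$$\sqrt{\log(p)/n}+n^{-2a/(2a+q)},$$
*and the estimator of Section 2.2 attains it. If $a<q/2$, there is a smooth, compactly supported error density for which the lower bound $n^{-2a/(2a+q)}$ holds even when this density and the single active marker are known, $\eta$ is infinitely differentiable, and $P(\delta=1\mid T,X,Z)\ge1-\pi$.*

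Ma and Du (2012) suggest bounded errors, or bounded weights, as routes to their score condition. By Theorem 1, once censoring depends on $Z$, bounded errors and bounded inverse probability weights together do not secure the rate $\lambda_n$ for any estimator.

#### 2.4.2. Normal errors

**Theorem 2.** *The minimax rate over $\mathcal P_N$ is*
$$\sqrt{\log(p)/n}+n^{-(4K-2)a/\{(4K-2)a+q\}},$$
*and the estimator of Section 2.3 attains it.*

Neither theorem assumes a minimal signal strength. When $\log p=n^{o(1)}$, the rate $\lambda_n$ is attainable over $\mathcal P_U$ if and only if $a\ge q/2$, and over $\mathcal P_N$ if and only if $a\ge q/(4K-2)$.

## 3. Numerical Illustration

Table 1 evaluates the exponents for $a=1$, which covers functions with bounded continuous derivatives.

Table 1. The exponent $\nu$ in the minimax rate $\lambda_n+n^{-\nu}$ when $a=1$.

| | $q=2$ | $q=3$ | $q=5$ | $q=8$ | $q=12$ |
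|---|---|---|---|---|---|
| Unspecified errors, any $K$ | 1/2 | 2/5 | 2/7 | 1/5 | 1/7 |
| Normal errors, $K=2$ | 1/2 | 1/2 | 1/2 | 3/7 | 1/3 |
| Normal errors, $K=3$ | 1/2 | 1/2 | 1/2 | 1/2 | 5/11 |

For example, take five clinical covariates, unspecified errors and polynomially many markers. Effects of order $\sqrt{\log(n)/n}$ can then be selected, yet effects of order one cannot be estimated uniformly more accurately than $n^{-2/7}$.

## 4. Discussion

The difficulty that Ma and Du (2012) met in separating $\eta$ from the censoring becomes intrinsic when censoring depends on $Z$. This does not contradict their theorems, which assume well-behaved weighted scores. It shows how far the conclusions can be extended. In our setting the selection result extends with no smoothness at all, and the estimation result extends exactly when $\log p\gtrsim n^{1-2\nu}$, with $\nu=\nu_1$ or $\nu_{2K-1}$.

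The results have several restrictions. The upper bounds use independent markers, a fixed $s$, and knowledge of the constants defining the class. Theorem 2 treats the error variance as known. The lower bounds carry over to any larger model, but they use censoring that is rough in $z$ and the full $q$-variate Hölder ball, so they do not cover additive $\eta$. We have not determined the rates for $a>1$ or for other fixed error distributions.

## Appendix

The letter $c$ denotes a positive constant that may change from line to line. It and the constants in $\lesssim$ and $O(\cdot)$ depend only on the fixed quantities in (A1)–(A4).

### A.1. Auxiliary results

**Lemma 1.** (a) *$W(t,b)$ is invertible for $b\ne0$. For $t,y,b$ in bounded sets, $\|W(t,b)^{-1}\|\lesssim|b|^{-r}$, and $\mathbf v(y;t,b)$ and each of its $y$-derivatives are bounded.*

(b) *Let $\boldsymbol\gamma=W^{-1}\partial_b\mathbf u$. There are positive continuous functions $\Gamma_0,\Gamma_1$ on $\mathbb R^2$, strictly increasing in $t$, and a function $\gamma^*$, such that*
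$$\gamma_0(t,b)=-b^{-r}\Gamma_0(t,b),\qquad \gamma_r(t,b)=b^{-r}\Gamma_1(t,b)+\gamma^*(b).$$

(c) *Fix $b>0$. Let the matrix $D(t)$ subtract entry $0$ of a vector from entries $2,4,\dots,r-1$, and then divide all entries except entry $0$ by $\phi(t)$. For bounded $y,b'$, the vector $D(t)\mathbf u(t-y,b')$ and each of its derivatives in $(t,y,b')$ are $O(e^{c|t|})$. For $t\le\tau+1$, $\|\{D(t)W(t,b)\}^{-1}\|\lesssim e^{c|t|}$.*

**Proof.** Put $t_k=t-bx_k$. Let $\mathcal N$ be the list $t_1,t_1,\dots,t_K,t_K$, and let $\mathcal N'$ omit one copy of $t_1$. Square brackets denote divided differences.

Let $w$ be the convolution of the $2K$ functions $e^{bx_kv}I(v\ge0)$, each $k$ being used twice. Then $w(v)$ is the divided difference of $x\mapsto e^{xv}$ at the doubled points $bx_k$. Since $x_1=0$, omitting one copy of $bx_1$ gives $w'$. Because $M(t)=\int_0^\infty e^{-tv-v^2/2}dv$ and $r$ is odd,
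$$M[\mathcal N]=-\int_0^\infty w(v)e^{-tv-v^2/2}dv<0,\qquad M[\mathcal N']=\int_0^\infty w'(v)e^{-tv-v^2/2}dv>0. \tag{A.1}$$
Both are continuous in $(t,b)$, including at $b=0$.

For $\mathbf f\in\mathbb R^{2K}$, let $\Psi=\sum_kf_k(-\partial)^kS/k!$. Then $\Psi=\phi g$, where $g=f_0M+P$, $P=\sum_{k\ge1}f_k\mathrm{He}_{k-1}/k!$, and $\mathrm{He}_k$ is the monic Hermite polynomial. The vector $W\mathbf f$ lists $\Psi(t_k)$ and $-\Psi'(t_k)$. Thus the equation $W\mathbf f=\mathbf d$ prescribes $g$ and $g'$ at the nodes. As $\deg P\le r-1$, it forces
$$f_0=\frac{g[\mathcal N]}{M[\mathcal N]},\qquad f_r=r!\,\{g[\mathcal N']-f_0M[\mathcal N']\}, \tag{A.2}$$
and $P$ must be the interpolant of $g-f_0M$ on $\mathcal N'$. So $W$ is injective, and hence invertible.

(a) The divided differences of the prescribed data are $O(|b|^{-r}\|\mathbf d\|)$. Newton's formula and (A.2) then bound $W^{-1}$. If $\mathbf d=\partial_y^k\mathbf u(t-y,b)$, the data are those of the smooth function $\partial_y^kS(\cdot-y)/\phi(\cdot)$. Its divided differences are bounded uniformly in $b$, and therefore so is $\mathbf f$.

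(b) For $\mathbf d=\partial_b\mathbf u$, the data are $g(t_k)=x_k$ and $g'(t_k)=0$. Their divided differences do not depend on $t$. Adding the linear function $(\cdot-t)/b$ leaves $g[\mathcal N]$ unchanged, and gives values $0$ and slopes $1/b$. Hence
$$g[\mathcal N]=\kappa b^{-r},\qquad \kappa=\sum_k\prod_{l\ne k}(x_k-x_l)^{-2}>0.$$
By (A.2), the stated formulas hold with $\Gamma_0=\kappa/|M[\mathcal N]|$ and $\Gamma_1=r!\,\kappa M[\mathcal N']/|M[\mathcal N]|$. By (A.1), $\Gamma_0$ increases strictly in $t$.

Also $\Gamma_1=r!\,\kappa E_t(w'/w)$, where $E_t$ refers to the density proportional to $w(v)e^{-tv-v^2/2}$. As a convolution of log-concave functions, $w$ is log-concave. So $w'/w$ is nonincreasing, and it is not constant because $w(v)\sim v^r/r!$ at zero. Therefore $\partial_t\Gamma_1=-r!\,\kappa\,\mathrm{Cov}_t(w'/w,v)>0$.

(c) Entry $0$ of $D(t)\mathbf u(t-y,b')$ is $S(t-y)$. The others are values, or integrals over bounded intervals, of $v\mapsto e^{tv-v^2/2}$. This gives the first claim.

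The interpolation problem above shows that $|\det W|$ equals $|M[\mathcal N]|\prod_k\phi(t_k)^2$ times a constant multiple of the confluent Vandermonde determinant, which does not depend on $t$. Since the nodes are at most $t$,
$$r!\,|M[\mathcal N]|\ge|M^{(r)}(t)|=e^{t^2/2}\int(v-t)_+^re^{-v^2/2}dv\gtrsim1/\phi(t),\qquad t\le\tau+1.$$
As $\det D=\phi(t)^{-r}$, we get $|\det DW|\gtrsim\prod_k\{\phi(t_k)/\phi(t)\}^2\gtrsim e^{-c|t|}$. Cramer's rule completes the proof. ∎

**Lemma 2.** *There is a matrix $H(t,t',b)$, continuous for $b\ne0$ and bounded on bounded sets, for which* (2.3) *holds uniformly on bounded sets.*

**Proof.** Identify $H$ with the polynomial $\sum_{k,l\le r}H_{kl}y^ky'^l$, and put $d=y-y'$. Expand $F=\mathbf v(y;t,b)^TH\mathbf v(y';t',b)$ in the monomials $d^iy^j$. Call a monomial *low* if $2i+j<2r$. By (2.2), adding a homogeneous polynomial to $H$ adds the same polynomial to $F$, plus terms of higher degree.

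Start with $H=d^r$, so that $F$ has no low monomial of degree at most $r$. Take $k=r+1,\dots,2r-1$ in turn. The low monomials of degree $k$ are $d^iy^{k-i}$ with $i<2r-k$. For each such $i$, the polynomial
$$(yy')^{k-r}d^iy^{2r-k-i}$$
is homogeneous of degree $k$ and has degree at most $r$ in each of $y$ and $y'$. It equals $d^iy^{k-i}$ plus terms with higher powers of $d$. Adding suitable multiples to $H$, in increasing order of $i$, removes all low monomials of degree $k$.

The remaining monomials, and the Taylor remainder of order $2r$, are $O\{(|d|+y^2)^r\}$. The entries of $H$ are polynomials in Taylor coefficients of $\mathbf v$, so the bounds are uniform by Lemma 1(a). Every correction is divisible by $yy'$. Hence row $0$ and column $0$ of $H$ are those of $(y-y')^r$. ∎

**Lemma 3.** *Suppose the search interval contains $\beta$. Suppose also that, at its grid points, $\mathrm{Var}\,U(b)\lesssim\rho^2$, and $\mathrm{sign}(\beta-b)EU(b)\gtrsim|\beta-b|$ whenever $|\beta-b|\ge\zeta$. Then the crossing estimate with mesh $\rho$ has error $O_P(\rho+\zeta)$.*

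**Proof.** Consider the grid points with $|b-\beta|\ge N\rho+\zeta$, for an integer $N\ge1$. By Chebyshev's inequality, $U(b)$ has the sign of $\beta-b$ at all of them, except with probability $O(\sum_{k\ge N}k^{-2})=O(1/N)$. On that event the error is at most $(N+2)\rho+\zeta$. ∎

We also use the following consequence of Hoeffding's decomposition. Suppose $|\psi_{il}|\le B_2$. Suppose that, for two subjects in one cell, the conditional mean of $\psi_{il}$ given either subject's data and the other's $Z$ is at most $B_1$ in absolute value. Then
$$\mathrm{Var}\,\mathbb U_h[\psi]\lesssim B_1^2/n+B_2^2/(n^2h^q). \tag{A.3}$$

### A.2. Proposition 1 and the upper bound in Theorem 1

*Screening.* Let $\bar Y'$ be the response obtained on replacing marker $X_j$ by an independent copy $X_j'$. Then
$$m_j:=E\hat m_j=\tfrac12E(X_j-X_j')(\bar Y-\bar Y').$$
The integrand vanishes if $\beta_j=0$, and otherwise is zero or has the sign of $\beta_j$. On $\{|\epsilon|\le2,\,C>\tau\}$ it equals $\beta_j(X_j-X_j')^2$. This event is independent of the markers and has probability at least $3(1-\pi)/4$. So $\mathrm{sign}(\beta_j)m_j\gtrsim|\beta_j|$.

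By Hoeffding's inequality, $\max_j|\hat m_j-m_j|\le2\tau\lambda_n$ with probability at least $1-2/p$. This proves Proposition 1(a). If $\hat I$ misses an active marker, it contains an inactive one. On the same event, therefore,
$$\sum_{j\notin\hat I}|\beta_j|\lesssim\lambda_n. \tag{A.4}$$
We condition on a screening sample satisfying (A.4). It remains to estimate one coefficient $\beta=\beta_j$, $j\in\hat I$.

*The Gehan criterion.* Put $\epsilon'=\epsilon+\sum_{k\ne j}\beta_kX_k$. It has a continuous distribution, is independent of $(X_j,Z,C)$, and satisfies $P(|\epsilon'|\le sL+2)\ge3/4$.

Condition on $X_{ij}=0$, $X_{lj}=x_2$, $Z_i$ and $Z_l$. Set $d_i=\eta(Z_i)$, $d_l=\eta(Z_l)+(\beta-b)x_2$ and $d=d_l-d_i$. The conditional mean of (2.1) is
$$E\big[\Omega\{\min(\epsilon_i'+d_i,\epsilon_l'+d_l)\}\,\mathrm{sign}(\epsilon_l'-\epsilon_i'+d)\big],\qquad\Omega(t)=G(t|Z_i)G(t+bx_2|Z_l).$$
Let $\epsilon_-<\epsilon_+$ be the two errors in increasing order, and average over their two assignments to $i$ and $l$. Since $\Omega$ is nonnegative and nonincreasing, $\mathrm{sign}(d)$ times the mean is at least
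$$\tfrac12E\big[\Omega\{\epsilon_-+\min(d_i,d_l)\}\,I(\epsilon_+-\epsilon_-<|d|)\big].$$

When both errors lie in $[-sL-2,sL+2]$, the factor $\Omega$ is at least $(1-\pi)^2$. Divide this range into $O(1/|d|)$ intervals shorter than $|d|$. By the Cauchy-Schwarz inequality, the two errors fall in a common interval with probability $\gtrsim|d|$.

Within a cell, $|d-(\beta-b)x_2|\le Lh^a$. So Lemma 3 applies with $\zeta=2Lh^a/x_2$ and, by (A.3), with $\rho=n^{-\nu_1}$. Together with (A.4), this gives the upper bound in Theorem 1.

If $C$ is independent of $Z$, absorb $\eta(Z)$ into $\epsilon'$ and do not condition on $Z$. The same argument applies with the range widened by $L$, $d_i=0$, $h=1$ and $\zeta=0$. This proves Proposition 1(b). ∎

### A.3. The upper bound in Theorem 2

With probability tending to one, at least a fixed positive fraction of each subsample is retained. The retained subjects are iid and satisfy
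$$T_i=\beta X_i+\mu_i+\epsilon_i,\qquad\mu_i=\eta(Z_i)+V_i.$$
Here $V_i$, the contribution of the markers outside $\hat I$, is independent of $(X_i,Z_i,C_i,\epsilon_i)$, and $|V_i|\lesssim\lambda_n$ by (A.4). Thus
$$E\{\mathbf N_i(dt)\mid Z_i,V_i\}=G(t|Z_i)\,\mathbf u(t-\mu_i,\beta)\,dt. \tag{A.5}$$
On the time intervals used, $1-\pi\le G\le1$. Write $\nu=\nu_r$ and $\varepsilon_n=h_0^a+\lambda_n$.

*Step (S1).* The sum is nondecreasing in $\mu$. Given the covariates, its $i$th term has mean
$$\int_1^2G(t|Z_i)S(t-\mu_i-\beta x_k)\Big\{\frac1{M(t-\mu_i-\beta x_k)}-\frac1{M(t-\mu)}\Big\}dt.$$
The normal hazard $1/M$ has a positive derivative. Take $\mu=\eta(z_Q)+\beta x_k\pm c\varepsilon_n$, with $z_Q$ the center of $Q$ and $c$ large. The mean then has sign $\pm$ and magnitude $\gtrsim h_0^a$.

With probability tending to one, every sum has $\gtrsim nh_0^q$ terms. Since $nh_0^{q+2a}$ grows as a positive power of $n$, Hoeffding's inequality and a union bound give
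$$\|\hat\eta-\eta\|_\infty+|\check\beta-\beta|\lesssim\varepsilon_n$$
with probability tending to one. We condition on this event.

*Step (S2).* By Lemma 1 and (2.2), $\boldsymbol\ell$ is bounded, $\boldsymbol\ell(t,b)^T\mathbf u(t-y,b)=O(|b|^r|y|)$, and $\boldsymbol\ell^T\partial_b\mathbf u=\Gamma_0$. For $|y|\lesssim\varepsilon_n$, it follows that
$$\boldsymbol\ell(t,b)^T\mathbf u(t-y,\beta)=(\beta-b)\{\Gamma_0(t,b)+O(\varepsilon_n+|\beta-b|)\}+O(|\beta|^r\varepsilon_n).$$
Also $\mathrm{Var}\,U_1(b)\lesssim1/n$. For small $c_1$, (A.5) and Lemma 3 yield
$$\tilde\beta-\beta=O_P(n^{-1/2}+|\beta|^r\varepsilon_n). \tag{A.6}$$

*Step (S3).* To prove a uniform bound, it suffices to treat an arbitrary sequence of distributions. Passing to subsequences, we may assume that $n^\nu|\beta|^r$ is either bounded or tends to infinity.

In the first case, (A.6) shows that $\tilde\beta-\beta$ and $B$ are $O_P(n^{-\nu})$. Every point of the search interval is then within $O_P(n^{-\nu})$ of $\beta$.

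In the second case, $\tilde\beta-\beta=o_P(|\beta|^r)$. So the interval contains $\beta$ with probability tending to one, and $nB^2\to\infty$ and $h\to0$ in probability. Condition on $\tilde\beta$. On the interval, $|b|^r\asymp B$, and $\chi=(\beta-b)/b^r$ satisfies $|\chi|\lesssim c_1$. By Lemma 1(a),
$$W(t,b)^{-1}\mathbf u(t-y,\beta)=\mathbf v(y;t,b)+(\beta-b)\boldsymbol\gamma(t,b)+O\{|\chi|(|y|+|\chi|)\}, \tag{A.7}$$
where the middle term is $O(|\chi|)$.

For subjects $i,l$ in a cell $Q$, put $y=\mu_i-\hat\eta_Q$ and $y'=\mu_l-\hat\eta_Q$. Both are $O(\varepsilon_n+h^a)$. Since $B$ is bounded, $h_0^2\lesssim h$, and hence $|y-y'|+y^2\lesssim h^a+\lambda_n$.

Combine (2.3), (A.5), (A.7) and Lemma 1(b). The conditional mean of $\psi_{il}(b)$ is the integral of $G(t|Z_i)G(t'|Z_l)$ times
$$(\beta-b)\big\{\Gamma_1(t-\hat\eta_Q,b)-\Gamma_1(t'-\hat\eta_Q,b)+O(|y|+|y'|+|\chi|)\big\}+O\{B(h^a+\lambda_n)^r\}.$$
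Because $t-t'\ge1$, the difference of the $\Gamma_1$ terms is bounded away from zero, by continuity and compactness. For small $c_1$, the mean condition of Lemma 3 therefore holds with $\zeta\lesssim Bh^{ra}+\lambda_n$.

The kernel is $O(1/B)$. Its conditional means given one subject are $O(1)$, since (A.7) is bounded. So (A.3) bounds the variance by a multiple of $1/n+1/(n^2h^qB^2)$. Finally, since $\nu\le1/2$,
$$Bh^{ra}+(n^2h^qB^2)^{-1/2}\lesssim B(nB^2)^{-\nu}=B^{1-2\nu}n^{-\nu}\lesssim n^{-\nu}.$$
Lemma 3 gives $\hat\beta_j-\beta=O_P(n^{-\nu}+\lambda_n)$. ∎

### A.4. A common construction for the lower bounds

For the term $\lambda_n$, take normal errors, $\eta=0$ and $C=\tau+1$. Consider the $p$ vectors with a single nonzero entry, equal to $c\lambda_n$. Their pairwise Kullback-Leibler divergences are at most $c^2\log p$, even for uncensored data. For small $c$, Fano's inequality gives the lower bound $\lambda_n$ in both classes.

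For the other term, let $r_*=1$ in Theorem 1 and $r_*=r$ in Theorem 2. We may assume $a<q/(2r_*)$, since otherwise $\lambda_n$ dominates. Put
$$1/h=\lceil n^{2/(2r_*a+q)}\rceil,\qquad\theta=c_2h^a,\qquad\Delta=c_3\theta^{r_*},\qquad b=L/2,$$
where $c_2,c_3\le1$ are small constants. For large $n$, the implicit constants below do not depend on $c_2$ or $c_3$. Only the first marker is active, and we denote it by $X$. Its coefficient is $b$ under hypothesis 0 and $b+\Delta$ under hypothesis 1. Each hypothesis carries a prior on $(\eta,G)$, with expectation $E_0$ or $E_1$.

*The prior on $\eta$.* There are a fixed number $J$ of layers. Layer $j$ has cells of side $h_j\le h$ and amplitude $\theta_j=c_2h_j^a$. For each of its cells $Q$, take a smooth function $\varphi_{jQ}$ with values in $[0,1]$ and gradient $O(1/h_j)$, equal to one on $Q$ and supported in the concentric cube of side $2h_j$.

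Independently for all $(j,Q)$, draw $(\sigma_{jQ},A_{jQ})\in\{-1,1\}\times\{0,\dots,j\}$ with probabilities
$$2^{-j-1}\binom jA\{1+\alpha_j\sigma(-1)^{j-A}\}$$
under hypothesis 1, where $\alpha_j\in(0,1]$. Under hypothesis 0, replace $\alpha_j$ by zero. Neither marginal distribution depends on $\alpha_j$. Set
$$\eta=\sum_{j,Q}\theta_jA_{jQ}\varphi_{jQ}.$$
The supports have bounded overlap. Hence $0\le\eta\lesssim\theta$, and (A3) holds for small $c_2$.

Let $\varrho_j=\alpha_j(\theta_j/2)^j$, and let $U_j$ be a sum of $j$ independent uniform variables on $[0,1]$. For one cell and $F$ smooth in $y$, the integral formula for a $j$th difference gives
$$E_1F(\sigma,\theta_jA)-E_0F(\sigma,\theta_jA)=\frac{\varrho_j}2\sum_{\sigma=\pm1}\sigma\,E\,\partial_y^jF(\sigma,\theta_jU_j). \tag{A.8}$$
Let $\sigma_j(z)$ be the sign of the layer-$j$ cell containing $z$. By (A.8), there are random variables $0\le\xi_0,\dots,\xi_J\lesssim\theta$, with distributions depending on $z$, such that for every smooth $F$,
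$$\begin{gathered}E_0F(\eta(z))=E_1F(\eta(z))=EF(\xi_0),\\ E_0\{\sigma_j(z)F(\eta(z))\}=0,\qquad E_1\{\sigma_j(z)F(\eta(z))\}=\varrho_jEF^{(j)}(\xi_j).\end{gathered} \tag{A.9}$$
In both constructions, $G(\cdot|z)$ will be random only through $\sigma_1(z),\dots,\sigma_J(z)$.

*Reduction to small components.* Condition on all covariates, and join two subjects if $\|Z_i-Z_l\|_\infty\le2h$. Different connected components involve disjoint sets of prior variables, so they are independent under both mixtures.

A component with more than $N_0$ members contains $N_0$ points within distance $2N_0h$ of a further point. Such a configuration occurs with probability $O\{n(nh^q)^{N_0}\}$. Since $nh^q$ decays as a power of $n$, this tends to zero for some fixed $N_0$. We may therefore restrict attention to components of size at most $N_0$.

Let $d_H$ denote Hellinger distance. It suffices to verify two properties.

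(L1) For a single subject, the total variation distance between the two mixtures is $o(1/n)$, uniformly in the covariates.

(L2) The expected sum of $d_H^2$ over components of sizes $2,\dots,N_0$ is $O(n^2h^q\theta^{2r_*})$.

Indeed, $n^2h^q\theta^{2r_*}\le c_2^{2r_*}$, and both total variation and $d_H^2$ are subadditive over products. For small $c_2$ and large $n$, the full mixtures are then within total variation distance $1/2$. By Le Cam's inequality, every estimator errs by at least $\Delta/2$ with probability at least $1/4$ under some distribution in the class. As $\Delta\asymp n^{-2r_*a/(2r_*a+q)}$, this is the required bound.

### A.5. The lower bound in Theorem 1

Let $d_0=\min\{1,\,b\min_k(x_{k+1}-x_k)/4\}$. Choose an even error density $f_\epsilon$, supported in $[-d_0,d_0]$, whose square root is infinitely differentiable. Put $\tau_k=bx_k-2d_0$ for $k\le K$, and $\tau_{K+1}=\tau+1$. For large $n$, under either hypothesis, $T<\tau$, and $X=x_k$ implies $\tau_k<T<\tau_{k+1}$.

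Take all $h_j=h$ and $\alpha_j=1$, and choose $J$ with $n\theta^{J+1}\to0$. For each $k$ and $z$, define $g_{1k}(z),\dots,g_{Jk}(z)$ by requiring
$$EF(\xi_0+\Delta x_k)+\sum_{j=1}^J\varrho_jg_{jk}EF^{(j)}(\xi_j+\Delta x_k)=EF(\xi_0) \tag{A.10}$$
for all polynomials $F$ of degree at most $J$. The choices $F(y)=(y/\theta)^l$, $l=1,\dots,J$, give a triangular system. It has bounded entries, diagonal $l!\,2^{-l}$, and right side $O(\Delta/\theta)$. For small $c_3$, its solution satisfies $\sum_j|g_{jk}|\le\pi/(4K)$.

Under both hypotheses, let $G=1$ before $\tau_1$, $G=0$ from $\tau_{K+1}$ on, and
$$G(t|z)=\Big(1-\frac{k\pi}{2K}\Big)\Big\{1+\sum_j\sigma_j(z)g_{jk}(z)\Big\},\qquad\tau_k\le t<\tau_{k+1}.$$
This is a survival function satisfying (A4). As $T<\tau$, we also have $P(\delta=1\mid T,X,Z)\ge1-\pi$.

For (L1), take a subject with $X=x_k$. Under both mixtures, it is censored at each of $\tau_1,\dots,\tau_k$ with probability $\pi/(2K)$, and otherwise its failure is observed. By (A.9), the two failure subdensities at $t$ are $1-k\pi/(2K)$ times the two sides of (A.10), with $F(y)=f_\epsilon(t-bx_k-y)$. By Taylor's theorem they differ by $O(\theta^{J+1})$, and they have bounded support. This proves (L1).

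For (L2), note that the censoring times have the same joint distribution under both mixtures. Given the prior variables, each $T_i$ is $bX_i+\epsilon_i$ shifted by $O(\theta)$. Since $f_\epsilon^{1/2}$ is smooth, removing the shifts in a component costs $O(\theta)$ in Hellinger distance, and it makes the two mixtures equal. The expected number of joined pairs is $O(n^2h^q)$, so (L2) follows. ∎

### A.6. The lower bound in Theorem 2

*Two scales.* Take $J=r$, $h_r=h$ and $\alpha_r=1$. For $0<j<r$, take
$$h_j=h'=1/\lceil h^{-1-1/(2r)}\rceil,\qquad\varrho_j=n^\iota\varrho_r.$$
Then $\alpha_j\lesssim n^\iota h^{a/2}$ for these $j$. Fix $\iota>0$ so small that $\alpha_j\le1$ and $n^{2\iota}h'^q\le h^q$ for large $n$. Placing the lower layers on the finer scale is what avoids a logarithmic loss. Put $\varrho_0=1$ and $R=2\sqrt{\log n}$, so that $e^{cR}=n^{o(1)}$.

*The censoring distribution.* For $-R\le t\le\tau+1$, let $\bar W(t,z)$ have columns $E(-\partial_t)^j\mathbf u(t-\xi_j,b+\Delta)/j!$, $j=0,\dots,r$. Let
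$$\bar{\mathbf d}(t,z)=\Delta^{-1}E\{\mathbf u(t-\xi_0,b+\Delta)-\mathbf u(t-\xi_0,b)\}.$$
By Lemma 1(c), $D(\bar W-W)$, $D(\bar{\mathbf d}-\partial_b\mathbf u)$ and their $t$-derivatives are $O(\theta e^{cR})$, which is polynomially small. The bound on $(DW)^{-1}$ then shows that $\bar W$ is invertible, and that $\bar{\boldsymbol\gamma}=\bar W^{-1}\bar{\mathbf d}$ satisfies
$$\|\bar{\boldsymbol\gamma}-\boldsymbol\gamma\|+\|\partial_t(\bar{\boldsymbol\gamma}-\boldsymbol\gamma)\|\lesssim\theta e^{cR},\qquad\|\bar{\boldsymbol\gamma}\|+\|\partial_t\bar{\boldsymbol\gamma}\|\lesssim e^{c|t|}. \tag{A.11}$$

By Lemma 1(b), $\gamma_0$ and $\gamma_r$ are monotone and bounded on $(-\infty,\tau+1]$. So we can fix $c_4>0$ such that
$$c_4\{(1+t^2)^{-1}+|\partial_t\gamma_0|+|\partial_t\gamma_r|\}$$
has integral at most $\pi/4$ over that range. Let $G_0$ be the survival function with this density on $(-R,\tau+1)$, mass $\pi/4$ at $-R$, and the remaining mass at $\tau+1$. Define
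$$g_j(t,z)=-\frac{\Delta\,G_0(t)\,\bar\gamma_j(t,z)}{j!\,\varrho_j}\,I(-R\le t<\tau+1),\qquad j=0,\dots,r.$$
Set $G=G_0+\sum_{j\ge1}\sigma_j(z)g_j$ under hypothesis 0, and add $g_0$ under hypothesis 1.

Let a dot denote the Radon-Nikodym derivative with respect to $dG_0$. By (A.11) and the choice of $G_0$, including at its two atoms,
$$|g_j|+|\dot g_j|\lesssim\begin{cases}\Delta/\varrho_j,&j=0,r,\\ e^{c|t|}\Delta/\varrho_j,&0<j<r.\end{cases} \tag{A.12}$$
For small $c_3$ and large $n$, this gives $\sum_j|\dot g_j|\le1/2$. Since each $g_j$ vanishes at $\pm\infty$, $G$ is a survival function with $1/2\le\dot G\le3/2$. In particular, $1-G(t|z)\le3\pi/4$ for $t<\tau+1$, and (A4) holds.

*Proof of* (L1). For $-R\le t<\tau+1$, (A.9) gives
$$\begin{aligned}E_1\{G(t|z)\mathbf u(t-\eta(z),b+\Delta)\}&=G_0(t)\{E\mathbf u(t-\xi_0,b+\Delta)-\Delta\bar W\bar{\boldsymbol\gamma}\}\\&=G_0(t)E\mathbf u(t-\xi_0,b)\\&=E_0\{G(t|z)\mathbf u(t-\eta(z),b)\}.\end{aligned}$$
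Thus, at every marker level, the survival function of $Y$ and the failure subdensity agree under the two mixtures for $t\ge-R$. These determine the distribution of $(Y,\delta)$ on $\{Y>-R\}$. The remaining mass is at $(-R,0)$, apart from the event $\{T\le-R\}$, whose probability is at most $n^{-2}$. This proves (L1).

*Proof of* (L2). Fix a component of size at most $N_0$. Starting from hypothesis 0, switch on $\alpha_j$ in one cell at a time. If a cell contains no member of the component, its sign does not enter the likelihood, and the switch has no effect by (A.8). So at most $rN_0$ switches matter.

Consider one switch, in cell $Q$ of layer $j$, and condition on all other prior variables. Write $(\sigma,y)$ for $(\sigma_{jQ},\theta_jA_{jQ})$, and put $Y_i^\circ=Y_i-bX_i-\eta(Z_i)$. With respect to Lebesgue measure for failures and $|dG_0|$ for censored observations, the likelihood is
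$$F(\sigma,y)=\prod_i\{G(Y_i|Z_i)\phi(Y_i^\circ)\}^{\delta_i}\{\dot G(Y_i|Z_i)S(Y_i^\circ)\}^{1-\delta_i}.$$

The factors $G$, $\dot G$ and $S(Y_i^\circ)$ are bounded above and away from zero, and the derivatives of $S$ are bounded. Also $|\phi^{(k)}(t+v)|\lesssim e^{c|t|}\phi(t)$ for bounded $v$. With $\Lambda=\sum_i\delta_i|Y_i|$, it follows that
$$|\partial_y^jF(\sigma,y)|\lesssim e^{c\Lambda}F(\sigma',y')$$
for all signs $\sigma,\sigma'$ and all $y,y'\in[0,j\theta_j]$. By (A.8), the switch changes the density by a relative amount $O(\varrho_je^{c\Lambda})$. Since $\Lambda\le\sum_i|T_i|$ has bounded exponential moments, the cost in $d_H$ is $O(\varrho_j)$. Convexity of $d_H^2$ removes the conditioning.

The cost is smaller if $j<r$ and no two members are within distance $2h'$. Then only one factor of $F$, say the $i$th, depends on $(\sigma,y)$. The signed average in (A.8) replaces $G$ by $g_j$, or $\dot G$ by $\dot g_j$, in that factor. By (A.12), the relative change is $O(\Delta e^{c|Y_i|})$ if $\delta_i=1$. If $\delta_i=0$, the derivatives fall on $S$, and the relative change is $O\{\Delta e^{c|Y_i|}\phi(Y_i)\}=O(\Delta)$. The cost of such a switch is therefore $O(\Delta)$.

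Finally, replace $b$ by $b+\Delta$ and add $g_0$. Given the prior variables, this shifts each normal mean by at most $\Delta$, and changes each censoring distribution by a relative amount $O(\Delta)$. Its cost is $O(\Delta)$.

Altogether, $d_H\lesssim\varrho_r$ for components with no pair within distance $2h'$, and $d_H\lesssim n^\iota\varrho_r$ for the others. Counting pairs, the expected sum of $d_H^2$ is at most a multiple of
$$\varrho_r^2\,(n^2h^q+n^{2+2\iota}h'^q)\lesssim n^2h^q\theta^{2r}.$$
This proves (L2) and completes the proof of Theorem 2. ∎
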